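# CORRECTING STATIONARY TEACHER NOISE FROM THE VERIFIER BOUNDARY IN RLVR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In reinforcement learning with verifiable rewards (RLVR), the likelihood ratios of an ideal teacher and the verifier outcome determine the Bellman value path. For an imperfect teacher, a constant error per token compounds exponentially with the response length $T$. We show that the verifier can undo this compounding. Suppose the teacher's logits carry persistent sub-Gaussian errors of any constant size, independent across prefixes, with a law that depends on a fixed number of recent tokens. For a fixed vocabulary and polynomially bounded ideal log-probabilities, quasi-polynomially many queries then suffice to estimate the value path and to sample approximately from the ideal teacher, for every student and verifier. Polynomially many suffice for a class of laws that includes uniform and two-point noise. The law may be unknown when the ideal teacher is the KL-regularized optimum, and is assumed known when it is the hindsight policy. The values have small relative error, up to an offset set by the regularization, so the method covers prompts that student and teacher both solve with exponentially small probability. The stationarity assumption cannot be dropped: independent mean-zero errors with prefix-dependent laws can force exponentially many queries. For arbitrary bounded errors, the worst-case cost is $e^B$ up to polynomial factors, where $B$ is the spread of the remaining KL divergence across prefixes of equal length. The lower bound in this last result holds for sufficiently long responses.

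## 1 INTRODUCTION

RLVR trains a language model from a single judgment on each finished response. GRPO spreads that judgment evenly over the tokens (Shao et al., 2024). The exact credit of a token is the change it causes in the success probability. Prefix resampling can estimate this change (Kazemnejad et al., 2025), but only on prompts that the student solves often enough.

A teacher offers another route. If it equals the student conditioned on success, its likelihood ratio on a token is the ratio of consecutive values (Harutyunyan et al., 2019). Anonymous (2026) use this fact to pose credit assignment as a boundary-value problem. Their method, ELVER, fits a value path to imperfect teacher evidence while holding the endpoints fixed. Its error bound is proportional to the mismatch between the evidence and the true path. This leaves open whether the boundary condition can *remove* the teacher's error.

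The difficulty is accumulation. One response supplies one terminal condition against $T$ erroneous increments. With constant noise per token, the teacher's distribution over responses can be exponentially far from the ideal one. Existing polynomial guarantees for guided generation need globally accurate value estimates (Sinclair & Jerrum, 1989; Rohatgi et al., 2025; Golowich et al., 2026) or a Bellman error of order $1/T$ (Zhu & Lu, 2026). The values obtained by accumulating noisy evidence need not satisfy either condition.

We use the boundary of the whole response tree. Every continuation of a prefix gives an equation for the same value, and for a regularized teacher even failed continuations do. Continuations that separate early see different noise, so their equations can be averaged. Averaging alone is insufficient, because the softmax turns logit noise into a bias that depends on the unknown values and can grow linearly in $T$. We remove this bias by deconvolution, and we learn the noise law at the last token, where the verifier exposes it. The paper makes three contributions:

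- **Stationary noise of any constant size is correctable** (Theorem 3). The vocabulary is fixed, the ideal log-probabilities are polynomially bounded, and the sub-Gaussian logit errors are independent across prefixes, with a law that depends only on a fixed window of recent tokens. Reconstruction then takes quasi-polynomially many queries for every such law, and polynomially many under a mild Fourier condition. The law must be supplied only in the unregularized case.
- **The gain is exponential, and stationarity cannot be dropped** (Theorem 5). At a large constant noise level, there are instances on which every single-pass decoder succeeds with probability $e^{-\Omega(T)}$, while our method succeeds with polynomially many queries. If the laws may vary freely with the prefix, the same instances need $e^{\Omega(T)}$ queries, even with independent mean-zero noise.
- **Arbitrary bounded errors have a sharp exponent** (Theorems 4 and 6). The cost is exponential in how much the remaining KL divergence varies between prefixes of equal length, however large that divergence is. A lower bound matches this exponent for sufficiently long responses.

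All results concern query complexity. The exponents in Theorem 3 grow with the vocabulary and the noise level, so the method is not a practical replacement for ELVER as it stands.

## 2 RELATED WORK

**Teacher evidence and token-level credit.** Hindsight credit assignment expresses advantages through outcome-conditioned action probabilities (Harutyunyan et al., 2019; Meulemans et al., 2023). OPPO (Li et al., 2026) and ELVER (Anonymous, 2026) substitute a teacher for these probabilities and reconstruct values along one response. Shi et al. (2026) project the verifier advantage onto the teacher's implicit reward, and Sriraman et al. (2026) study imitation of a corrupted expert. Our goal is to recover the true values to arbitrary accuracy from one fixed noisy teacher, without a policy class.

**Sampling with imperfect values.** Sinclair & Jerrum (1989) turn polynomial-factor approximations of subtree weights into accurate samples and counts. Rohatgi et al. (2025) bring this idea to language models. Golowich et al. (2026) bound the error of sequential Monte Carlo through $\chi^2$-divergences between true and approximate prefix distributions. Zhu & Lu (2026) obtain polynomial cost for Bellman error $O(1/T)$ and an exponential lower bound for constant adversarial error. Proposition 2 is a variant of these results and we do not claim it as new. Our contribution is to construct the approximate values they need from local noisy evidence. We know of no earlier subexponential guarantee in the setting of Theorem 3.

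**Self-correction and deconvolution.** Recovering a normalizing constant from the conditionals along one path goes back to Jerrum et al. (1986) and Chib (1995). Averaging noisy relative measurements over many paths is used in network estimation and group synchronization (Barooah & Hespanha, 2007; Abbe et al., 2018). Boczkowski et al. (2018) study tree search with permanently noisy pointers to a target. Our bias correction combines the Gumbel representation of log-sum-exp (Hazan & Jaakkola, 2012) with spectral cutoff for an estimated error law (Neumann, 1997; Johannes, 2009).

## 3 PRELIMINARIES

### 3.1 VALUES AND IDEAL TEACHERS

Fix a prompt and a vocabulary $\mathcal V$ of size $K\ge2$. A response has $T\ge2$ tokens, and $\varnothing$ is the empty prefix. The student has probabilities $\pi(a\mid s)>0$. The verifier is an arbitrary function $R:\mathcal V^T\to\{0,1\}$. The value of a prefix is $V(s)=\mathbb E_\pi[R\mid s]$. Along a response with prefixes $s_1=\varnothing,\dots,s_{T+1}$, the exact credits are $A_t=V(s_{t+1})-V(s_t)$.

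For a known offset $\alpha\ge0$, put $W=V+\alpha$. A prefix is *live* if $W(s)>0$, and we assume that $\varnothing$ is live. At a live prefix, the *ideal teacher* is

$$\nu(a\mid s)=\pi(a\mid s)\,\frac{W(sa)}{W(s)}. \tag{1}$$

For $\alpha=0$, this is the hindsight policy. For $\alpha=1/(e^{1/\beta}-1)$, it is the optimum $\nu\propto\pi e^{R/\beta}$ of KL-regularized RLVR, and every prefix is live. We write $S(s)$ for the support of $\nu(\cdot\mid s)$, and $\nu(u\mid s)$ for the probability of reaching a longer prefix $u$.

Let $\Theta\ge1$ be a known bound such that $\nu(a\mid s)\ge e^{-\Theta}$ for all $a\in S(s)$. If $\pi\ge\pi_{\min}$, these probabilities are at least $\pi_{\min}^T$ when $\alpha=0$, and at least $\pi_{\min}\alpha/(1+\alpha)$ otherwise. Exponentially small values and offsets are therefore compatible with $\Theta=O(T)$.

### 3.2 QUERY MODEL

The available teacher $q(\cdot\mid s)$ has support $S(s)$ at each live prefix. A *query* names a prefix $s$. It returns the vectors $\pi(\cdot\mid s)$ and $q(\cdot\mid s)$ if $|s|<T$, and $R(s)$ if $|s|=T$. Repeating a query gives the same answer, so repetition cannot average out errors. We count queries and allow arbitrary computation between them. Norms are Euclidean.

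## 4 VALUE-PATH RECONSTRUCTION FROM NOISY EVIDENCE

### 4.1 EVERY ENDPOINT DETERMINES THE VALUE

**Proposition 1 (Backward identity).** *Let $\tau$ be any live response extending $s$, and let $(v,a)$ range over its prefix–token pairs from $s$ onward. Then*

$$\log W(s)=\log\big(R(\tau)+\alpha\big)+\sum_{(v,a)}\big[\log\pi(a\mid v)-\log\nu(a\mid v)\big]. \tag{2}$$

*Proof.* By equation 1, each summand equals $\log W(v)-\log W(va)$. The sum telescopes, and $W(\tau)=R(\tau)+\alpha$. □

The continuation need not be likely under any policy. When $\alpha>0$, it need not be correct either.

### 4.2 STATIONARY NOISE AND RECONSTRUCTION REQUIREMENTS

The teacher has *stationary logit noise* with parameters $(m,\sigma)$ if

$$q(a\mid s)\ \propto\ \nu(a\mid s)\,e^{\xi_a(s)}, \tag{3}$$

where the vectors $\xi(s)\in\mathbb R^K$ satisfy three conditions.

- They are drawn once, independently across prefixes, after $\pi$, $R$ and $\alpha$ are fixed.
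- The law of $\xi(s)$ depends only on the *context* of $s$, meaning its last $m$ tokens. Short prefixes are padded on the left with a fixed token.
- They are sub-Gaussian: $\mathbb E\exp(\|\xi(s)\|^2/\sigma^2)\le2$.

The errors may have nonzero means and may be correlated across tokens. The model thus includes systematic preferences tied to the local context.

Even small noise of this kind compounds. Suppose $\nu$ is uniform on two tokens, and the teacher's logit gap is $\pm2\zeta$ with independent signs. Then $1+\chi^2(\nu\,\|\,q)=\cosh^{2T}\zeta$ over responses. Accumulating the teacher's ratios gives value estimates whose induced prefix distributions are those of $q$, so $\chi^2$-based guarantees for these estimates are exponential in $T$.

**Requirements for reconstruction.** Fix a live prefix $s$ independently of the noise. An *$\varepsilon$-reconstruction at $s$* outputs a number $\widehat V(s)$ and a response $Y$ with the following properties.

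I. **No bias.** For every realization of the teacher, $\mathbb E[\widehat V(s)\mid q]=V(s)$.

II. **Relative accuracy.** $\mathbb E|\widehat V(s)-V(s)|\le\varepsilon\,(V(s)+\alpha)$.

III. **Recovery of the ideal teacher.** The law of $Y$ given $q$ has expected total variation distance at most $\varepsilon$ from the law of a $\nu$-continuation of $s$.

To assign credit on a student response, reconstruct at each live prefix, assign zero to the other prefixes, and set $\widehat V(s_{T+1})=R$. The consecutive differences $\widehat A_t$ sum to $R-\widehat V(s_1)$, are unbiased, and satisfy

$$\mathbb E|\widehat A_t-A_t|\le\varepsilon\big(V(s_t)+V(s_{t+1})+2\alpha\big). \tag{4}$$

Clipping the values to $[0,1]$ preserves equation 4, at the expense of unbiasedness.

### 4.3 ENDPOINT PROBING

The method has two stages. The first builds a rough estimate $\widehat W>0$ on live prefixes, which we call the *guide*. The second refines it with particles. We describe the second stage first, since it determines how accurate the guide must be.

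**Algorithm 1** Particle refinement

**Require:** live prefix $s$, guide $\widehat W$ (evaluated on demand and cached), particle count $N$

1. Set $u_i=s$ and $\lambda_i=1/N$ for $i=1,\dots,N$.
2. For $t=|s|+1,\dots,T$:
   - Give each candidate $u_ia$ with $a\in S(u_i)$ the mass $\mu_{ia}=\lambda_i\pi(a\mid u_i)$.
   - Put $M=\sum_{i,a}\mu_{ia}\widehat W(u_ia)$.
   - Draw $N$ new particles independently from the candidates, with probabilities $\mu_{ia}\widehat W(u_ia)/M$.
   - Give each new particle $u$ the weight $M/(N\widehat W(u))$.
3. Return $\widehat V(s)=\sum_i\lambda_iR(u_i)$, and $Y=u_i$ with probability proportional to $\lambda_i(R(u_i)+\alpha)$.

**Proposition 2 (A rough guide suffices).** *Let $\widehat W$ be a possibly random guide. Suppose that for every $t>|s|$,*

$$\Big(\sum_{|u|=t}\nu(u\mid s)\,\mathbb E\frac{\widehat W(u)}{W(u)}\Big)\Big(\sum_{|u|=t}\nu(u\mid s)\,\mathbb E\frac{W(u)}{\widehat W(u)}\Big)\le\kappa, \tag{5}$$

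*where the sums run over live extensions of $s$. If $N\ge T^2\kappa/\varepsilon^2$, Algorithm 1 is an $\varepsilon$-reconstruction at $s$. It makes at most $NKT$ guide evaluations and $N(T+1)$ further queries.*

The proof is in Appendix A.1.

**Building the guide.** We estimate the right-hand side of equation 2 in three steps.

1. *Calibrate.* At a prefix of length $T-1$, the verifier determines $\nu$ exactly. If $\alpha>0$, comparing it with $q$ reveals a noise vector up to a common shift. This supplies samples from the law of every context.
2. *Deconvolve.* From these samples, construct a function of $q(\cdot\mid v)$ whose mean is within $O(1/T)$ of $-\log\nu(a\mid v)$. This function can take very large values.
3. *Spread, then correct.* Choose $2^k$ continuations that separate within their first $k$ branching points. Use the teacher's own log-probabilities up to that point and the deconvolved ones afterwards. Average the resulting sums.

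In the last step, the biased estimates act on only $k$ tokens per continuation. The large estimates are used only where they are averaged over $2^k$ independent branches.

The cost of deconvolution depends on how often the characteristic function $\varphi(\omega)=\mathbb Ee^{i\omega\cdot\xi}$ is small. For $S\subseteq\mathcal V$ with $|S|\ge2$, let $H_S$ be the space of vectors supported on $S$ whose entries sum to zero. Call a law *regular* if, for some $\gamma>0$ and every such $S$,

$$\int_{H_S}|\varphi(\omega)|^{-\gamma}e^{-\|\omega\|}\,d\omega<\infty. \tag{6}$$

For example, a law with independent coordinates is regular if each coordinate is uniform on an interval, takes at most two values, or has an atom of mass above $1/2$ (Lemma 9).

**Theorem 3 (Stationary noise is correctable).** *Fix $K$, $m$ and $\sigma$, and let the teacher have stationary logit noise. If $\alpha=0$, assume that the noise laws are known. If $\alpha>0$, they may be unknown. Put $\Lambda=T\Theta$. For every student, verifier, live prefix $s$ and $\varepsilon\in(0,1)$, endpoint probing gives an $\varepsilon$-reconstruction at $s$ using at most*

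*(a) $\varepsilon^{-2}\exp(C\log^3\Lambda)$ queries, whatever the laws are;*

*(b) $\varepsilon^{-2}\exp(C\log^2\Lambda)$ queries, if each law is Gaussian or has bounded support;*

*(c) $\varepsilon^{-2}\Lambda^{C}$ queries, if each law is regular.*

*In (a), $C$ depends only on $(K,m,\sigma)$. In (b) and (c), it also depends on the laws, and the algorithm is run with a correspondingly large constant.*

The proof is in Appendices A.2–A.4. The noise level is any constant, and the success probability enters the bounds at most through the logarithmic parameter $\Theta$.

**Arbitrary bounded errors.** Without a noise model, we can still average equation 2 over teacher continuations, with $q$ in place of $\nu$. The mean of this estimate is $\log W(s)-G(s)$, where

$$G(s)=\mathbb E_{\tau\sim q(\cdot\mid s)}\log\frac{q(\tau\mid s)}{\nu(\tau\mid s)}$$

is the remaining KL divergence. An error shared by all prefixes of one length cancels in equation 5, so only the variation of $G$ matters.

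**Theorem 4 (The spread of the error sets the cost).** *Suppose that $|\log q(a\mid v)-\log\nu(a\mid v)|\le b$ for all live $v$ and $a\in S(v)$. Suppose also that $|G(u)-G(u')|\le B$ for all live $u,u'$ of equal length. Given $b$, $B$ and $\varepsilon\in(0,1)$, an $\varepsilon$-reconstruction at any live prefix takes*

$$O\big(K(1+b^2)\,T^6\,e^{B}/\varepsilon^2\big)$$

*queries.*

The proof is in Appendix A.5. In the example of Section 4.2, $G(\varnothing)$ is linear in $T$ while $B=0$. Theorem 4 does not imply Theorem 3. Under stationary noise, the local KL divergence depends on $\nu(\cdot\mid v)$, so $B$ can be linear in $T$.

### 4.4 SUMMARY: FIVE CLASSES OF TEACHER ERROR

Table 1 lists the upper bounds together with the lower bounds of the next section.

Table 1: Queries for reconstruction at constant accuracy. The first three rows fix $K$, $m$ and $\sigma$.

| Teacher error | Queries | Result |
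|---|---|---|
| Stationary and regular | $\Lambda^{O(1)}$ | Theorem 3(c) |
| Stationary, Gaussian or bounded | $\exp O(\log^2\Lambda)$ | Theorem 3(b) |
| Stationary and sub-Gaussian | $\exp O(\log^3\Lambda)$ | Theorem 3(a) |
| At most $b$ per token, with spread $B$ | $\mathrm{poly}(K,T,b)\,e^B$, and $\Omega(e^B)$ for long responses | Theorems 4 and 6 |
| Independent, mean zero, bounded by 11, not stationary | $e^{\Omega(T)}$ | Theorem 5(b) |

## 5 SEPARATIONS AND LOWER BOUNDS

### 5.1 SETUP

Let $T\ge10$ be even, let the student be uniform on two tokens, and put $\alpha=2^{1-T/2}$. Appendix B.1 defines a random *planted* verifier with $V(\varnothing)=\alpha$. For this verifier, $\Theta=O(T)$ and the ideal teacher succeeds with probability above $1/2$. The *null* verifier rejects every response.

A *single-pass decoder* chooses each token from its own randomness and the query answers at the prefixes it has generated so far. Examples are the student, the teacher at any temperature, and any tokenwise combination of the two.

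### 5.2 MAIN RESULTS

**Theorem 5 (Exponential gain, and the role of stationarity).** *Put $p_T=\sqrt2\,e^{-T/640}$. Probabilities are over the planted verifier, the noise and the algorithm.*

*(a) Suppose all logit errors $\xi_a(s)$ are independent and uniform on $[-20,20]$. Every single-pass decoder succeeds with probability at most $p_T$. Endpoint probing succeeds with probability at least $2/5$ using $T^{O(1)}$ queries.*

*(b) For each planted or null verifier, one can choose prefix-dependent noise laws such that the errors are independent across prefixes, have mean zero, and satisfy $|\xi_a(s)|\le11$, and such that the following holds. Any algorithm that is not given these laws and makes $Q$ queries succeeds with probability at most $(Q+1)p_T$. It distinguishes planted from null with advantage at most $Qp_T$.*

**Theorem 6 (The exponent in Theorem 4 is sharp).** *Let $b\in(0,1]$ and $B\ge2$, and let $T\ge1440B/b^2$ be even. There is a random two-token instance that always satisfies the assumptions of Theorem 4 and on which a $1/10$-reconstruction at $\varnothing$ needs at least $\frac{2}{25}e^B-1$ queries.*

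Both proofs are in Appendix B.2.

### 5.3 ANALYSIS

**Failed responses are useful.** In Theorem 5(a), polynomially many student and teacher rollouts all fail with overwhelming probability. GRPO and ELVER give zero credit to such groups. Yet each failure fixes the terminal value $W=\alpha$ in equation 2, and endpoint probing uses these conditions to reach a correct response.

**Zero mean is not enough.** In Theorem 5(b), the teacher's outputs in the first half of the response have the same distribution whether or not a correct response exists. Changes in the noise law absorb the signal. Stationarity lets the boundary reveal the law that applies in the interior.

**The range of Theorem 6.** Hoeffding's lemma, applied to $\log(\nu/q)$ under $q$, bounds each local KL divergence by $b^2/2$. One can therefore always take $B\le b^2T/2$. Theorem 6 covers this range up to a constant factor.

## 6 CONCLUSION

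Over a fixed vocabulary, verifier endpoints can correct stationary sub-Gaussian logit noise of any constant size. The cost is quasi-polynomial in $T\Theta$ in general and polynomial for regular laws, and the laws need not be known when the ideal teacher is regularized. Without stationarity, the cost can be exponential.

Several questions remain open. We do not know whether polynomial cost is possible for Gaussian noise, whether the exponent can be made independent of the vocabulary size, or whether the laws can be learned when $\alpha=0$. We also do not know whether Theorem 5(b) holds at small noise levels.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. Appendix A specifies the estimators and proves the upper bounds. Appendix B constructs the hard instances and proves the lower bounds.

## A ANALYSIS OF ENDPOINT PROBING

We repeatedly use Hoeffding's lemma: if $X$ lies in an interval of length $I$, then $\mathbb Ee^{X-\mathbb EX}\le e^{I^2/8}$. Unless stated otherwise, constants $C$ depend only on $(K,m,\sigma)$ and may change from line to line.

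### A.1 PARTICLE REFINEMENT

*Proof of Proposition 2.* Condition on the teacher and on the whole function $\widehat W$. In one round, the new weighted particle measure has conditional mean $\sum_{i,a}\mu_{ia}\delta_{u_ia}$. By induction, both the candidate measure and the particle measure at length $t$ give each live $u$ the expected mass $\pi(u\mid s)$. Every correct response is live, so Requirement I follows.

For $f:\mathcal V^T\to[0,1]$, put $W_f(u)=\mathbb E_\pi[(R+\alpha)f\mid u]$, so that $0\le W_f\le W$. Let $X_t(f)=\sum_i\lambda_iW_f(u_i)$ for the particles at length $t$. Since $W_f$ vanishes on prefixes that are not live, $X_t(f)$ is a martingale starting at $W_f(s)$. Its conditional variance in round $t$ is at most $MM'/N$, where

$$M'=\sum_{i,a}\mu_{ia}\frac{W(u_ia)^2}{\widehat W(u_ia)}.$$

Now take expectations over everything. Because $\pi(u\mid s)W(u)=W(s)\nu(u\mid s)$, the numbers $\mathbb EM/W(s)$ and $\mathbb EM'/W(s)$ are the two factors in equation 5. Cauchy–Schwarz gives

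$$\mathbb E|X_t(f)-X_{t-1}(f)|\le\mathbb E\sqrt{MM'/N}\le W(s)\sqrt{\kappa/N}.$$

Summing over $t$ yields

$$\mathbb E|X_T(f)-W_f(s)|\le\varepsilon W(s). \tag{7}$$

The choice $f=R/(1+\alpha)$ gives Requirement II.

For a set $E$ of responses,

$$\Pr(Y\in E\mid q)=\mathbb E\Big[\frac{X_T(1_E)}{X_T(1)}\,\Big|\,q\Big],\qquad \nu(E\mid s)=\mathbb E\Big[\frac{X_T(1_E)}{W(s)}\,\Big|\,q\Big].$$

Since $0\le X_T(1_E)\le X_T(1)$, the two quantities differ by at most $\mathbb E[\,|1-X_T(1)/W(s)|\mid q]$, uniformly in $E$. Equation 7 with $f=1$ gives Requirement III. □

### A.2 REMOVING THE BIAS AT ONE TOKEN

Fix a context, a support $S$ with $|S|\ge2$, and a token $a\in S$. Write $H=H_S$ and $d=|S|-1$. For a vector $y$, let $\bar y\in H$ be its restriction to $S$ with the mean subtracted.

At a prefix $v$ with this context and support, put

$$\theta=\overline{\log\nu(\cdot\mid v)},\qquad x=\overline{\log q(\cdot\mid v)}=\theta+\bar\xi(v).$$

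The vector $x$ is observed, and $\|\theta\|\le\sqrt K\,\Theta$. The quantity needed in equation 2 is

$$\psi(\theta):=\log\sum_{j\in S}e^{\theta_j-\theta_a}=-\log\nu(a\mid v).$$

Define

$$\Delta(\delta)=\max\int_{\{\omega\in H_S:\ |\varphi(\omega)|\le\delta\}}e^{-\|\omega\|}\,d\omega,$$

where the maximum is over contexts and supports.

**Lemma 7 (One-token correction).** *Let $\widehat\varphi$ be any measurable estimate of $\varphi$ on $H$, and let $\delta\in(0,1]$. There is a function $g$, determined by $S$, $a$, $\Lambda$, $\widehat\varphi$ and $\delta$, with $|g|\le C\Lambda^K/\delta$. For all $\|\theta\|\le\sqrt K\,\Theta$, it satisfies*

$$\big|\mathbb E_\xi\,g(\theta+\bar\xi)-\psi(\theta)\big|\le\frac CT+C\Lambda^K\Big(\Delta(2\delta)+\frac1\delta\int_H|\widehat\varphi-\varphi|\,e^{-\|\omega\|}d\omega\Big).$$

*Proof.* Let $U$ have independent standard Gumbel coordinates, and put $J(y)=\max_{j\in S}y_j-y_a$. The variable $\max_j(\theta_j+U_j)$ has the law of $U_a+\log\sum_je^{\theta_j}$. Since $J$ ignores common shifts,

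$$\psi(\theta)=\mathbb EJ(\theta+\bar U).$$

Note also that $0\le J(y)\le2\|y\|$.

Set $r=2\sqrt K\,\Lambda$ and $J_r(y)=J(y)1\{\|y\|\le r\}$, and define $f(\theta)=\mathbb EJ_r(\theta+\bar U)$. If $\|\theta\|\le r/2$ and $\|\theta+\bar U\|>r$, then $\|\bar U\|>r/2\ge\|\theta\|$. Hence

$$0\le\psi(\theta)-f(\theta)\le4\,\mathbb E\big[\|\bar U\|\,1\{\|\bar U\|>r/2\}\big]\le\frac{8\,\mathbb E\|\bar U\|^2}{r}\le\frac CT. \tag{8}$$

The function $f$ is continuous and integrable on $H$. Its normalized Fourier transform is

$$F(\omega)=(2\pi)^{-d}\Big(\int_HJ_r(y)e^{-i\omega\cdot y}dy\Big)\prod_{j\in S}\Gamma(1-i\omega_j).$$

The integral has modulus at most $Cr^{d+1}$. Moreover, $|\Gamma(1-it)|^2=\pi t/\sinh(\pi t)\le Ce^{-2|t|}$. Therefore

$$|F(\omega)|\le C\Lambda^Ke^{-\|\omega\|},\qquad f(\theta)=\int_HF(\omega)e^{i\omega\cdot\theta}d\omega. \tag{9}$$

Define

$$g(x)=\operatorname{Re}\int_{\{|\widehat\varphi|\ge\delta\}}\frac{F(\omega)}{\widehat\varphi(\omega)}\,e^{i\omega\cdot x}\,d\omega.$$

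The bound on $|g|$ follows from equation 9. By Fubini's theorem,

$$\mathbb E_\xi\,g(\theta+\bar\xi)-f(\theta)=\operatorname{Re}\int_HF(\omega)e^{i\omega\cdot\theta}\Big[\frac{\varphi}{\widehat\varphi}1\{|\widehat\varphi|\ge\delta\}-1\Big]d\omega.$$

Where $|\widehat\varphi|\ge\delta$, the bracket has modulus at most $|\widehat\varphi-\varphi|/\delta$. Elsewhere it has modulus one, and either $|\varphi|\le2\delta$ or $|\widehat\varphi-\varphi|\ge\delta$. In all cases its modulus is at most $1\{|\varphi|\le2\delta\}+|\widehat\varphi-\varphi|/\delta$. Combining this with equations 8 and 9 proves the lemma. □

### A.3 CALIBRATION AND PROBING

**Proposition 8 (Cost in terms of the noise law).** *In the setting of Theorem 3, suppose that $\delta\in(0,1]$ satisfies*

$$\Delta(2\delta)\le\Lambda^{-K-1}. \tag{10}$$

*Given $\delta$, an $\varepsilon$-reconstruction takes at most $\varepsilon^{-2}(\Lambda/\delta)^C$ queries.*

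*Proof.* **Calibration.** If the laws are known, set $\widehat\varphi=\varphi$. Otherwise $\alpha>0$, and every support equals $\mathcal V$. Put

$$n_0=\big\lceil(\Lambda^{K+1}/\delta)^2\big\rceil.$$

If $K^{T-1-m}<n_0$, the entire tree has at most $Cn_0$ prefixes, and we query all of them and solve the problem exactly.

Otherwise, for each context, choose $n_0$ distinct prefixes $v$ of length $T-1$ with that context. At these prefixes,

$$\nu(a\mid v)\propto\pi(a\mid v)\big(R(va)+\alpha\big),$$

so $K+1$ queries reveal $\bar\xi(v)$. Let $\widehat\varphi$ be the empirical characteristic function of these $n_0$ independent samples.

Let $\mathcal E$ be the largest value of $\int_H|\widehat\varphi-\varphi|e^{-\|\omega\|}d\omega$ over contexts. Apply Hoeffding's lemma to the real and imaginary parts of $\widehat\varphi(\omega)$, and then Cauchy–Schwarz. For every $\omega$ and $c>0$, this gives

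$$\mathbb E\exp\big(c\sqrt{n_0}\,|\widehat\varphi(\omega)-\varphi(\omega)|\big)\le2e^{2c^2}.$$

Now apply Jensen's inequality to the normalized measure $e^{-\|\omega\|}d\omega$ and sum over the $K^m$ contexts. It follows that $\mathbb Ee^{c\sqrt{n_0}\mathcal E}$ is bounded by a constant depending only on $(c,K,m)$.

Build the functions $g$ of Lemma 7 for all contexts, supports and tokens. Let $\beta_*$ be their largest absolute bias given the calibration samples. Since $T\le\Lambda$, Lemma 7 and equation 10 give $T\beta_*\le C+C\sqrt{n_0}\,\mathcal E$. When the laws are known, they give $T\beta_*\le C$. In both cases,

$$\mathbb Ee^{T\beta_*}\le C. \tag{11}$$

**Probes.** Call a live prefix $v$ *branching* if $|v|\le T-2$ and $|S(v)|\ge2$. At every other live nonterminal prefix, $\nu(\cdot\mid v)$ is available exactly: it is either a point mass or determined by $K$ verifier queries.

Let $L=C\Lambda^K/\delta\ge1$ bound all the functions $g$, and put $k=\lceil\log_2(TL^2)\rceil$. Fix an ordering of the vocabulary. For a live prefix $u$ and each string of $k$ bits, define a *probe* from $u$ as follows. At the $j$th branching prefix, for $j\le k$, take the first or second token of the support according to the $j$th bit. Everywhere else, take the first token of the support. The $2^k$ probes end at live responses, possibly with repetitions. They depend only on the supports, so they do not depend on the noise.

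The first $k$ branching prefixes on a probe form its *head*, and any later ones form its *tail*. Evaluate equation 2 on the probe, replacing $-\log\nu(a\mid v)$ by

- $-\log q(a\mid v)$ in the head;
- $g(x)$ in the tail, for the appropriate context, support and token;
- its exact value elsewhere.

Define $\log\widehat W(u)$ as the average of the $2^k$ results. Then

$$\log\widehat W(u)-\log W(u)=E_{\rm head}+E_{\rm tail},$$

where the two terms collect the errors of the first two replacements.

Whether a branching prefix is in a head or a tail depends only on the path to it from $u$. Calibration prefixes are in neither. The heads, the tails and the calibration therefore use disjoint sets of noise vectors.

**Head error.** Equation 3 gives $|\log q(a\mid v)-\log\nu(a\mid v)|\le2\|\xi(v)\|$. Since $2y\le\sigma^2+y^2/\sigma^2$, we have $\mathbb Ee^{2\|\xi(v)\|}\le2e^{\sigma^2}$. Each probe has at most $k$ head terms, and they are independent. Jensen's inequality over the probes yields

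$$\mathbb Ee^{\pm E_{\rm head}}\le(2e^{\sigma^2})^k. \tag{12}$$

**Tail error.** The path to a tail prefix determines all $k$ bits, so this prefix lies on exactly one probe. Given the calibration samples, $E_{\rm tail}$ is therefore a sum of at most $2^kT$ independent terms. Each lies in an interval of length $2L/2^k$ and has mean at most $\beta_*/2^k$ in absolute value. Hoeffding's lemma and equation 11 give

$$\mathbb Ee^{\pm E_{\rm tail}}\le\mathbb E\exp\Big(T\beta_*+\frac{TL^2}{2\cdot2^k}\Big)\le C. \tag{13}$$

**Total cost.** The head and tail errors are independent. By equations 12 and 13, condition 5 holds with

$$\kappa=C(2e^{\sigma^2})^{2k}\le(\Lambda/\delta)^C,$$

where we used $2^k\le2TL^2$ and $\Lambda\ge2$. Calibration costs at most $Cn_0$ queries, and a guide evaluation costs at most $2^k(T+K)$. Proposition 2 with $N=\lceil T^2\kappa/\varepsilon^2\rceil$ completes the proof. □

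### A.4 SMALL VALUES OF THE CHARACTERISTIC FUNCTION

We use Cartan's minimum modulus theorem in the following form (Levin, 1980, Chapter I, Theorem 11). Let $f$ be holomorphic on $|z|\le2e\varrho$ with $f(0)=1$, and let $0<\eta\le3e/2$. Then

$$\log|f(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|z'|=2e\varrho}|f(z')| \tag{14}$$

for all $|z|\le\varrho$ outside a family of disks whose radii sum to at most $4\eta\varrho$.

*Proof of Theorem 3.* By Proposition 8, it suffices to find a suitable $\delta$ satisfying equation 10.

(a) For a unit vector $y\in H_S$, the function $f(z)=\mathbb Ee^{iz\,y\cdot\xi}$ is entire. It satisfies $f(0)=1$ and

$$|f(z)|\le\mathbb Ee^{|z|\|\xi\|}\le2e^{\sigma^2|z|^2/4}.$$

Apply equation 14 with $\varrho\ge1$ and $\eta=e^{-\varrho}$. For a constant $C_1$, we obtain $|\varphi(ty)|>e^{-C_1\varrho^3}$ for all $t\in[0,\varrho]$ outside a set of length at most $8\varrho e^{-\varrho}$. In polar coordinates, the radial weight is $t^{d-1}e^{-t}\le Ce^{-t/2}$. Thus

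$$\Delta\big(e^{-C_1\varrho^3}\big)\le C\varrho e^{-\varrho}+C\int_\varrho^\infty e^{-t/2}dt\le Ce^{-\varrho/2}.$$

Take $\varrho$ to be a large constant multiple of $\log\Lambda$ and $2\delta=e^{-C_1\varrho^3}$. Then equation 10 holds and $1/\delta\le\exp(C\log^3\Lambda)$.

(b) Constants may now depend on the laws. For bounded support, $|f(z)|\le e^{C|z|}$, so the same argument applies with $\varrho^2$ in place of $\varrho^3$. For a Gaussian law, $|\varphi(\omega)|\ge e^{-C\|\omega\|^2}$ everywhere, which gives the same bound with no exceptional set. Hence $1/\delta\le\exp(C\log^2\Lambda)$ suffices.

(c) Use the smallest exponent $\gamma$ among the finitely many laws, which is permitted because $|\varphi|\le1$. Markov's inequality and equation 6 give $\Delta(\delta)\le C\delta^\gamma$. Thus $\delta=\Lambda^{-C}$ suffices. □

**Lemma 9 (Examples of regular laws).** *Suppose the coordinates of $\xi$ are independent, and each is uniform on an interval, takes at most two values, or has an atom of mass $p>1/2$. Then the law is regular.*

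*Proof.* Let $\varphi_j$ be the characteristic function of coordinate $j$. In the three cases, $|\varphi_j(t)|$ is at least $|\sin(ct)/(ct)|$, $|\cos(ct)|$ or $2p-1$ respectively, for a suitable $c$. Hence

$$\int_{\mathbb R}|\varphi_j(t)|^{-1/2}e^{-|t|/2}\,dt<\infty.$$

With $\gamma=1/(2K)$, we have $|\varphi(\omega)|^{-\gamma}\le\sum_{j\in S}|\varphi_j(\omega_j)|^{-1/2}$ on $H_S$. The image of $e^{-\|\omega\|}d\omega$ under $\omega\mapsto\omega_j$ has density at most $Ce^{-|t|/2}$. Equation 6 follows. □

### A.5 ARBITRARY BOUNDED ERRORS

*Proof of Theorem 4.* At a live prefix $u$, draw $n=\max\{1,\lceil b^2T^2\rceil\}$ independent teacher continuations. Evaluate equation 2 on each with $q$ in place of $\nu$, and let $\log\widehat W(u)$ be the average.

Each result lies within $bT$ of $\log W(u)$ and has mean $\log W(u)-G(u)$. Hoeffding's lemma gives

$$\mathbb E\frac{\widehat W(u)}{W(u)}\le e^{1/2-G(u)},\qquad\mathbb E\frac{W(u)}{\widehat W(u)}\le e^{1/2+G(u)}.$$

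Thus equation 5 holds with $\kappa=e^{B+1}$. A guide evaluation costs at most $n(T+1)$ queries. Proposition 2 with $N=\lceil T^2e^{B+1}/\varepsilon^2\rceil$ gives the stated bound. □

## B HARD INSTANCES

### B.1 CONSTRUCTION

Let $T=2\ell$ and $\mathcal V=\{\pm1\}$, and let the student be uniform. Fix an integer $h\ge2$ with $2h(3/2)^\ell\le2^\ell$, and a cap $\bar w\in(2,\infty]$. Set $\alpha=h2^{-\ell}$.

Draw independent uniform signs $z(s)$ for $|s|<\ell$. We define an integer counter $n(s)$ for $|s|\le\ell$, starting from $n(\varnothing)=h$. Put $w(s)=1+n(s)/h$, and call $s$ *moving* if $n(s)>0$ and $w(s)<\bar w$. Set

$$n(sa)=\begin{cases}n(s)+a\,z(s)\lfloor w(s)\rfloor&\text{if }s\text{ is moving},\\ n(s)&\text{otherwise.}\end{cases}$$

For $n\ge1$ and $h\ge2$, we have $1+\lfloor n/h\rfloor\le n$, so the counters stay nonnegative. Each step multiplies $w$ by at most $3/2$, so they never exceed $2^\ell$.

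The verifier reads the last $\ell$ tokens as an integer in $\{0,\dots,2^\ell-1\}$. It accepts if this integer is smaller than the counter of the first $\ell$ tokens. Each counter is the average of its two children. Hence, for $|s|\le\ell$,

$$V(s)=n(s)2^{-\ell},\qquad W(s)=\alpha\,w(s).$$

In particular, $V(\varnothing)=\alpha$, and the ideal teacher succeeds with probability $(1+\alpha)/2$.

Put $\eta(s)=\lfloor w(s)\rfloor/(hw(s))$ at moving prefixes, and $\eta(s)=0$ elsewhere. At moving prefixes, $1/(2h)<\eta(s)\le1/h$. For $|s|<\ell$,

$$w(sa)=w(s)\big(1+a\,z(s)\eta(s)\big),\qquad\nu(a\mid s)\propto\exp\big(a\,z(s)\operatorname{artanh}\eta(s)\big). \tag{15}$$

The planted verifier of Section 5.1 is the case $h=2$, $\bar w=\infty$.

**Lemma 10 (Weakly guided paths stop moving).** *Consider a random path $s_1=\varnothing,\dots,s_{\ell+1}$ with tokens $y_t$. Let $(\mathcal F_t)$ be a filtration such that $s_t$ and $z(s_1),\dots,z(s_{t-1})$ are $\mathcal F_t$-measurable. Suppose that $\mathbb E[y_tz(s_t)\mid\mathcal F_t]\le\eta(s_t)/8$ whenever $s_t$ is moving. Then*

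$$\Pr(s_{\ell+1}\text{ is moving})\le\sqrt2\,e^{-\ell/(80h^2)}.$$

*This holds under any law of the signs that satisfies the hypothesis.*

*Proof.* For $0\le\eta\le1/2$,

$$\frac{\sqrt{1+\eta}+\sqrt{1-\eta}}2\le1-\frac{\eta^2}8,\qquad0\le\frac{\sqrt{1+\eta}-\sqrt{1-\eta}}2\le0.52\,\eta.$$

At a moving prefix, with $\eta=\eta(s_t)$, it follows that

$$\mathbb E\Big[\sqrt{1+y_tz(s_t)\eta}\ \Big|\ \mathcal F_t\Big]\le1-\frac{\eta^2}8+\frac{0.52\,\eta^2}8\le1-\frac{\eta^2}{20}\le e^{-1/(80h^2)}.$$

A prefix that is not moving has no moving descendant. By equation 15, the expectation of $\sqrt{w(s_t)}\,1\{s_t\text{ is moving}\}$ therefore shrinks by at least this factor at every step. It starts at $\sqrt2$, and $w\ge1$ throughout. □

### B.2 PROOFS OF THE LOWER BOUNDS

We use the inequality $\frac1{10}\operatorname{artanh}\eta\le\eta/8$ for $0\le\eta\le1/2$.

*Proof of Theorem 5(a).* Let $\mathcal F_t$ contain the decoder's randomness and the signs and noise at $s_1,\dots,s_{t-1}$. Given $\mathcal F_t$, the sign and noise at $s_t$ are fresh. The only new observation is the teacher's logit gap,

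$$2z(s_t)\operatorname{artanh}\eta(s_t)+\xi_{+1}(s_t)-\xi_{-1}(s_t).$$

The noise difference has a triangular density with maximum $1/40$. Shifting a unimodal density by $c$ moves it by at most $c$ times its maximum in total variation. The laws of the gap under the two signs are therefore within $4\operatorname{artanh}\eta(s_t)/40\le\eta(s_t)/8$ of each other. This distance bounds $\mathbb E[y_tz(s_t)\mid\mathcal F_t]$.

Success requires $s_{\ell+1}$ to be moving, so Lemma 10 with $h=2$ gives the bound $p_T$.

The noise is stationary with $m=0$, it is regular by Lemma 9, and $\Theta=O(T)$. Theorem 3(c) with $\varepsilon=1/10$ therefore uses $T^{O(1)}$ queries. By Requirement III, its output succeeds with probability at least $1/2-1/10$. □

*Proof of Theorem 5(b).* Put $c(s)=\frac1{10}\operatorname{artanh}\eta(s)$. Given the signs $z$, draw independent signs $o(s)$ with means $c(s)z(s)$ for $|s|<\ell$. Define

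$$\xi_a(s)=10\,a\,\big(o(s)-c(s)z(s)\big)\quad(|s|<\ell),\qquad\xi(s)=0\quad(|s|\ge\ell).$$

The verifier determines every product $c(s)z(s)$. Given the verifier, these errors are independent across prefixes, have mean zero, and are bounded by $11$. By equation 15,

$$q(a\mid s)\propto e^{10\,a\,o(s)}\qquad(|s|<\ell).$$

For the null verifier, use the same definition with $c\equiv0$.

In the planted instance, the joint probability of $(z,o)$ is

$$\prod_{|s|<\ell}\frac{1+c(s)z(s)o(s)}4.$$

Here $c(s)$ depends only on the signs $z$ at strict ancestors of $s$. Summing over $z$ from the deepest level upward shows that $o$ is uniform, exactly as in the null instance. Given $o$, the signs $z$ are generated from the root downward, with conditional means $c(s)o(s)$.

We can therefore apply Lemma 10, conditionally on $o$, to any fixed path. Each fixed prefix of length $\ell$ has a positive counter with conditional probability at most $p_T$.

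Couple the planted and null runs of the algorithm using the same $o$ and the same internal randomness. These determine all queries and the output of the null run. The two instances give identical answers except at extensions of length-$\ell$ prefixes with positive counters, including those prefixes themselves. A union bound shows that the runs differ with probability at most $Qp_T$. Counting the output response as one more query bounds the success probability by $(Q+1)p_T$. □

*Proof of Theorem 6.* Take $h=\lceil2/b\rceil\le3/b$ and $\bar w=\frac23e^B$. Then $\ell\ge80h^2B$, which also implies the size condition of Appendix B.1. A step multiplies $w$ by at most $3/2$, so $1\le w\le e^B$ throughout.

Let the teacher be uniform for $|s|<\ell$ and equal to $\nu$ afterwards. Its log-probability error is at most $-\log(1-1/h)\le2/h\le b$. For $|s|\le\ell$, telescoping equation 15 gives

$$G(s)=\log w(s)-\mathbb E_q[\log w(s_{\ell+1})\mid s]\in[0,B].$$

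At longer prefixes, $G=0$. The assumptions of Theorem 4 therefore hold for every choice of signs.

Along a fixed path, $w$ is a martingale with mean $2$. By Markov's inequality, it ends at or above the cap with probability at most $2/\bar w=3e^{-B}$. By Lemma 10, the path is still moving at length $\ell$ with probability at most $\sqrt2\,e^{-B}$. Its final counter is thus positive with probability at most $5e^{-B}$.

Couple the algorithm with its run on the null verifier and the uniform teacher, as in the previous proof. With $Q$ queries, it outputs a correct response with probability at most $5(Q+1)e^{-B}$. A $1/10$-reconstruction succeeds with probability at least $2/5$ by Requirement III. Hence $Q+1\ge\frac2{25}e^B$. □
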